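# Bayesian Networks: a Linear-Time Approximation Scheme for Least-Squares Parametrization, and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gelly and Teytaud proposed to fit a Bayesian network by minimizing its Euclidean distance to the empirical law. This criterion is neither convex nor decomposable. We show that on every fully observed binary structure, whatever its treewidth or in-degree, the squared distance can be brought within ε of its global minimum in time $2^{O(\epsilon^{-1}\log(1/\epsilon))}$ times the size of the input. Under the gap exponential time hypothesis, this exponent is optimal up to its logarithm. Penalized structure learning also takes linear time for each fixed ε. With unboundedly many hidden variables, a fixed accuracy is NP-hard to reach, even with four examples.

**RÉSUMÉ.** Nous donnons un schéma d'approximation en temps linéaire pour l'ajustement par moindres carrés d'un réseau bayésien de structure arbitraire, ainsi qu'une borne inférieure conditionnelle presque optimale. Le schéma s'étend à l'apprentissage de la structure, mais pas à un nombre arbitraire de variables cachées.

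**KEYWORDS:** Bayesian networks, quadratic loss, approximation schemes, covering numbers.

## 1. Introduction

When the structure of a Bayesian network is wrong, its best parameters depend on the loss. Frequencies are optimal for the logarithmic loss. (Gelly *et al.*, 2006) showed that they are not optimal for the quadratic loss, and proposed to minimize the empirical quadratic loss $\hat L$ over all parameters jointly.

Their consistency results concern a global minimizer of $\hat L$, while their algorithm is a local descent on a function that they show to be non-convex. They do not ask whether global optimality can be guaranteed. We ask: *how much computation is needed to come within ε of the best quadratic loss that a given structure allows?*

One would expect the answer to involve the width of the graph, the number $R$ of parameters, or the structural entropy $H(r)$ introduced in the same article. It involves none of them. Beyond a linear factor for the size of the input, the cost is governed by ε and by the number of hidden variables.

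Section 2 summarizes the results and section 3 compares them with earlier work. Section 4 fixes notations. Section 5 proves the two approximation results on which the algorithms rest, and section 6 applies them to learning. Section 7 gives the lower bounds.

## 2. Overview of results

Consider a graph $G$ with $a$ binary nodes, let $|G|$ be its number of nodes and edges, and suppose that $n$ examples are given.

Our main result (theorem 9) is a deterministic algorithm that finds parameters for $G$ whose loss is within ε of the global minimum. Without hidden variables, it runs in time

$$2^{O(\epsilon^{-1}\log(1/\epsilon))}\,|G|+O(na).$$

Under the gap exponential time hypothesis, the first factor cannot be replaced by $2^{o(1/\epsilon)}$. This holds even for in-degree two, and even if any polynomial dependence on the input size is allowed (theorem 11).

The algorithm rests on two facts.

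– Every network is within squared distance $1/N$ of a network *on the same graph* in which fewer than $2N$ table rows are non-deterministic (theorem 3).

– These sparse networks have a one-sided cover of size $N^{O(N)}$, a bound that does not depend on the graph. The cover can be computed in linear time for fixed $N$ (theorem 8).

The structure can be optimized as well, in linear time for fixed ε, under any symmetric nondecreasing penalty on the in-degrees (theorem 10). With $h$ hidden nodes, theorem 9 holds with $2^h/\epsilon$ in place of $1/\epsilon$. When $h$ is unbounded, a constant accuracy is already NP-hard (theorem 12).

## 3. Fitting a network to data

### 3.1. *Parameters*

The closest work is (Gelly *et al.*, 2006). It evaluates $\hat L$ either by sampling or exactly, at a cost depending on the width of the graph, and then applies BFGS. We know of no earlier approximation scheme for this problem.

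(Greiner *et al.*, 1997, theorem 6) measure the squared error on a set of conditional queries. They show that optimizing the tables within some additive constant is NP-hard. Theorem 9 shows that the squared error on the joint law behaves differently.

The nearest positive results concern a quantum analogue, the search for the state of greatest fidelity in a given class. For product states on $a$ qubits, (Bakshi *et al.*, 2024) obtain time $a^{\mathrm{poly}(1/\epsilon)}$ and prove hardness at inverse polynomial accuracy. (Bao *et al.*, 2026) give a fixed-parameter algorithm for the same class. (Cedillo Vayson de Pradenne *et al.*, 2026) treat tensor networks on paths and trees. (Caro *et al.*, 2026) treat general graphs, but allow an output outside the class. Our model is different, and we use the normalization of its rows to handle arbitrary graphs while remaining in the class.

### 3.2. *Structure*

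Optimizing the usual Bayesian score is NP-hard already for in-degree two (Chickering, 1996). The quadratic score does not even decompose over the nodes. Theorem 10 shows that it can nevertheless be optimized to any fixed additive accuracy.

### 3.3. *Borrowed ideas*

Theorem 3 adapts Maurey's empirical method (Pisier, 1981). An empirical law generally leaves the model, so we resample the rows instead, with adaptive sample sizes. The enumeration of heavy prefixes follows (Kushilevitz *et al.*, 1993). Bounded search trees, and the alternative between many disjoint solutions and a small hitting set, are standard in parameterized algorithms (Cygan *et al.*, 2015). The colouring gadget of theorem 12 comes from hardness proofs for network coding (Lehman *et al.*, 2004).

## 4. Problem definition and notations

### 4.1. *Notations*

The nodes $1,\dots,a$ of a directed acyclic graph $G$ are numbered so that the parent set $K_i$ of node $i$ lies in $\{1,\dots,i-1\}$. A **row** is a pair $c=(i,u)$ with $u\in\{0,1\}^{K_i}$. An **instance** $Q$ of $G$ assigns a law $\theta_c$ on $\{0,1\}$ to each row. The row is **random** if $0<\theta_c(1)<1$.

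A **prefix** is a binary word of length at most $a$, and a **point** is a word of length $a$. A prefix $p$ of length $i-1<a$ determines the row $c(p)=(i,p_{K_i})$. Masses are defined by

$$Q(\emptyset)=1,\qquad Q(pb)=Q(p)\,\theta_{c(p)}(b).$$

A word beginning with $pb$ **uses** the row $c(p)$ with value $b$.

Suppose that $h\ge0$ nodes are hidden, and write $\bar Q$ for the marginal law of the others. Let $\hat P$ be the empirical law of $n$ examples. With $S(f)=\sum_x f(x)^2$, the loss of (Gelly *et al.*, 2006) is

$$\hat L(Q)=1+S(\bar Q)-2\langle\hat P,\bar Q\rangle=\|\bar Q-\hat P\|_2^2+1-S(\hat P).$$

Replacing $\hat P$ by the true law $P$ defines $L(Q)$. We write $\hat L(G)$ and $L(G)$ for the minima over all instances of $G$.

Throughout, $0<\epsilon\le1/2$ and $N\ge2$ is an integer. Let $F_N$ be the set of fractions in $[0,1]$ with denominator at most $N$, so that $|F_N|\le N^2$. An instance is **$N$-sparse** if its parameters lie in $F_N$ and fewer than $2N$ of its rows are random.

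Times refer to a word RAM. Our algorithms describe an instance by listing some of its rows, all other rows being $(1/2,1/2)$.

### 4.2. *Preliminary lemmas*

**Lemma 1:** *For $0<t\le1$, fewer than $1/t$ prefixes $p$ satisfy both $Q(p0)\ge t$ and $Q(p1)\ge t$.*

**Proof:** The prefixes of mass at least $t$ form a tree. Its leaves are disjoint events, so there are at most $1/t$ of them. The number of vertices with two children is one less than the number of leaves. ∎

**Lemma 2:** *The restriction $Q_\circ$ of $Q$ to the points of mass at least $1/N$ can be computed with $O(Na)$ row look-ups. With $\tau=2^h/N$, the number $\tilde L(Q)=1+S(\bar Q_\circ)-2\langle\hat P,\bar Q_\circ\rangle$ is within $2\tau$ of $\hat L(Q)$.*

**Proof:** Extend prefixes one node at a time, discarding those of mass below $1/N$. At most $N$ survive at each length. Since $0\le\bar Q-\bar Q_\circ\le\tau$, both $S(\bar Q)-S(\bar Q_\circ)$ and $2\langle\hat P,\bar Q-\bar Q_\circ\rangle$ lie in $[0,2\tau]$. ∎

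## 5. Approximation results

### 5.1. *Sampling inside the model*

**Theorem 3:** *For every instance $Q$ of $G$ there is a random $N$-sparse instance $Q'$ of $G$ such that, for every prefix $p$,*

$$E\,Q'(p)=Q(p),\qquad \operatorname{Var}Q'(p)\le\frac{Q(p)(1-Q(p))}{N}.$$

*In particular, some $N$-sparse instance has loss at most $\hat L(Q)+2^h/N$.*

**Proof:** We define the rows of $Q'$ node by node. On reaching node $i$, the masses under $Q'$ of all prefixes of length $i-1$ are known. For each row $c$ of that node, put

$$\mu_c=\max\{Q'(p):c(p)=c\},\qquad n_c=\max(1,\lceil N\mu_c\rceil).$$

Let $\theta'_c$ be the empirical law of $n_c$ fresh independent draws from $\theta_c$. Its values lie in $F_N$.

If this row is random, then $n_c\ge2$. Hence $N\mu_c>1$ and $n_c<2N\mu_c$. Both children of a prefix attaining $\mu_c$ then have mass at least $\mu_c/n_c>1/(2N)$. Distinct rows give distinct prefixes, so by lemma 1 fewer than $2N$ rows are random.

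We prove the moment statements by induction on the length of the prefix. Put $c=c(p)$, $q=Q(p)$ and $t=\theta_c(b)$. Given the rows of earlier nodes, $Q'(pb)$ has mean $tQ'(p)$ and variance

$$Q'(p)^2\,\frac{t(1-t)}{n_c}\le Q'(p)\,\frac{t(1-t)}{N}.$$

Therefore $E\,Q'(pb)=tq$ and

$$\operatorname{Var}Q'(pb)\le\frac{t^2q(1-q)+qt(1-t)}{N}=\frac{tq(1-tq)}{N}.$$

Finally, $\bar Q'(x)$ is a sum of $2^h$ point masses. The Cauchy-Schwarz inequality gives

$$E\,\hat L(Q')-\hat L(Q)=\sum_x\operatorname{Var}\bar Q'(x)\le2^h\sum_y\operatorname{Var}Q'(y)\le 2^h/N.\qquad∎$$

REMARK. — For $h=0$ the rate is optimal. On the complete graph, an instance with $k$ random rows has at most $k+1$ atoms. Its squared distance to the uniform law is thus at least $1/(k+1)-2^{-a}$.

### 5.2. *A one-sided cover*

Sparsity alone does not give an algorithm. The random rows must still be located, and the deterministic rows filled in. An ordinary cover is also too large, since all $2^a$ Dirac masses are sparse. However, to control the loss we need lower bounds on the masses only at frequent examples. Everywhere else, upper bounds suffice.

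#### 5.2.1. *The search*

Fix a set $D$ of at most $N$ points. Given a subset $D_+\subset D$, call a row **seen** if some point of $D_+$ uses it. A seen row is **split** if points of $D_+$ use it with both values. A seen row $c$ that is not split is used with a single value $d_c$, its **default**.

A **state** consists of:

– a subset $D_+\subset D$;

– a set $B$ of at most $4N$ rows, containing all split rows, and for each $c\in B$ a law $\beta_c$ with values in $F_N$;

– a set $W\supset D_+$ of at most $N$ points, with labels $j_y\in\{1,\dots,N\}$.

We put $j_p=0$ for every prefix $p\notin W$. A row outside $B$ is **free** if it is seen, and **blocked** otherwise.

A prefix is **regular** if it uses no blocked row, and uses free rows only with their default values. Its weight $w(p)$ is the product of the factors $\beta_c(b)$ over the rows of $B$ that it uses. An **end** is a regular prefix $p$ with $w(p)\ge1/N$ such that either $p$ is a point or $c(p)$ is blocked.

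The regular children of a regular prefix $p$ have total weight at most $w(p)$. No end extends another, so there are at most $N$ ends. We discard any state in which some point of $D_+$ is not an end.

Let $\lambda$ be a nonnegative vector indexed by the free rows, and let $\lambda(p)$ be its sum over the free rows used by $p$. Define an instance $Q_\lambda$ by taking $\beta_c$ on $B$, $\theta_c(d_c)=e^{-\lambda_c}$ on free rows, and $(1/2,1/2)$ on blocked rows. For regular $p$,

$$Q_\lambda(p)=w(p)e^{-\lambda(p)}.\qquad[1]$$

For each end $p$ and each $x\in D_+$, choose rationals of $O(\log N)$ bits such that

$$\ln\frac{Nw(p)}{j_p+2}\le\ell_p\le\ln\frac{Nw(p)}{j_p+1},\qquad \ln\frac{Nw(x)}{j_x}\le u_x\le\ln\frac{Nw(x)}{j_x-1/2}.$$

The **system** of the state is

$$\lambda\ge0,\qquad\lambda(p)\ge\ell_p\ \text{ for each end }p,\qquad\lambda(x)\le u_x\ \text{ for each }x\in D_+.\qquad[2]$$

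A solution is **spread** if all its coordinates are at most $1/N$. Put $T=\lceil N\ln(2N)\rceil$.

The search starts from all states in which $W=D_+$ and $B$ is exactly the set of split rows. In each state it runs the procedure of lemma 4 below. If this returns a spread solution $\lambda$, the state outputs $Q_\lambda$ and has no successor. Otherwise the procedure returns a set $Z$ of rows. The successors are then all the states obtained by one of these moves:

1) add a row of $Z$ to $B$, with any law with values in $F_N$;

2) add $c(p)$ to $B$, with any such law, for an end $p$ that is not a point;

3) add to $W$, with any label, an end that is a point outside $W$.

#### 5.2.2. *Size and quality of the cover*

**Lemma 4:** *By solving at most $T$ linear programs, one finds either a spread solution of [2] with at most $2NT$ nonzero coordinates, or a set $Z$ of at most $2NT$ free rows that meets the support of every solution of [2].*

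For the analysis, fix an $N$-sparse instance $Q$ and take $D_+=\{x\in D:Q(x)\ge1/N\}$.

**Lemma 5:** *There is an instance $Q^*$, with parameters $\theta^*$ in $F_N$, such that:*

*(i) $\theta^*_c=\theta_c$ on seen rows, and hence $Q^*=Q$ on $D_+$;*

*(ii) $Q^*(y)\le\max(Q(y),1/N)$ for every point $y$;*

*(iii) fewer than $2N$ unseen rows are of the form $c(p)$ with $Q^*(p)>1/N$.*

Call a row **essential** if it is seen and random, or if it is one of the rows in (iii). Call a point $y$ essential if $Q^*(y)\ge1/N$. There are fewer than $4N$ essential rows and at most $N$ essential points.

A state with this set $D_+$ is **correct** if all members of $B$ and $W$ are essential, $\beta_c=\theta_c^*$ on $B$, and $j_y=\lfloor NQ^*(y)\rfloor$ on $W$.

**Lemma 6:** *Some initial state is correct, and no correct state is discarded. A correct state that produces no output has a correct successor.*

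**Lemma 7:** *If a correct state outputs $Q_\lambda$, then $Q_\lambda\le Q+3/N$ at every point, and $Q_\lambda\ge Q-2/N$ on $D$.*

**Theorem 8:** *Given $G$ and a set $D$ of at most $N$ points, one can compute in time $N^{O(N)}|G|$ a list of $N^{O(N)}$ instances of $G$ with the following property. For every $N$-sparse instance $Q$, some $Q'$ in the list satisfies*

$$Q'(y)\le Q(y)+4/N\ \text{ for all points }y,\qquad Q'(x)\ge Q(x)-3/N\ \text{ for all }x\in D.$$

**Proof of lemma 4:** Every free row is used by some $x\in D_+$. Hence every solution of [2] has $\lambda_c\le u_x\le\ln(2N)$.

Start with $Z=\emptyset$, and solve [2] with the coordinates in $Z$ fixed at zero. If this is infeasible, return $Z$. Otherwise take a vertex of the feasible polytope. Apart from nonnegativity there are at most $2N$ constraints, so this vertex has at most $2N$ nonzero coordinates. Add its support to $Z$ and repeat.

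If $T$ rounds succeed, we have $T$ solutions with disjoint supports. Their average is a solution, and its coordinates are at most $\ln(2N)/T\le1/N$. ∎

**Proof of lemma 5:** Proceed node by node, leaving the seen rows unchanged. For an unseen row $c$, put

$$\mu_c=\max\{Q^*(p):c(p)=c\},\qquad n_c=\max(2,\lceil N\mu_c\rceil).$$

Let $\theta^*_c(1)$ be the number in $[1/n_c,1-1/n_c]$ nearest to $\theta_c(1)$. It belongs to $F_N$, and (i) holds.

If no factor of $Q(y)$ has increased, then $Q^*(y)\le Q(y)$. If the factor at row $c$ has increased, it now equals $1/n_c$, so $Q^*(y)\le\mu_c/n_c\le1/N$. This proves (ii).

If $\mu_c>1/N$, then $n_c<2N\mu_c$. Both children of a prefix attaining $\mu_c$ then have mass above $1/(2N)$. Lemma 1 gives (iii). ∎

**Proof of lemma 6:** Points of $D_+$ have positive mass, so split rows are random and hence essential. Points of $D_+$ are essential too. One of the initial states is therefore correct.

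In a correct state, put $\lambda^*_c=-\ln\theta^*_c(d_c)$ for each free row. This is finite, because a point of positive mass uses $c$ with value $d_c$. For every regular prefix,

$$Q^*(p)=w(p)e^{-\lambda^*(p)}.\qquad[3]$$

Each $x\in D_+$ is regular and has $w(x)\ge Q^*(x)\ge1/N$. It is thus an end, and the state is not discarded.

Suppose that the state produces no output. Assume first that some end $p\notin W$ has $Q^*(p)>1/N$. Then either $p$ is an essential point or $c(p)$ is an essential blocked row. Move 3 or move 2 gives a correct successor.

Otherwise every end satisfies $Q^*(p)\le(j_p+1)/N$. Also $Q^*(x)\ge j_x/N$ on $D_+$. By [3], $\lambda^*$ solves [2], so $Z$ contains a row with $\lambda^*_c>0$. This row is seen and random, and move 1 gives a correct successor.

In both cases the size limits on $B$ and $W$ are respected, since all their members are essential. ∎

**Proof of lemma 7:** Let $p$ be the longest regular prefix of a point $y$. There are three cases.

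– If $w(p)<1/N$, then $Q_\lambda(y)<1/N$ by [1].

– If $p$ is an end, [1] and [2] give $Q_\lambda(y)\le(j_p+2)/N$. Here either $j_p=0$, or $p=y\in W$ and $j_p\le NQ^*(y)$.

– Otherwise $c(p)$ is free, and $y$ uses it with the non-default value. Then $Q_\lambda(y)\le1-e^{-\lambda_{c(p)}}\le1/N$, because $\lambda$ is spread.

In every case $Q_\lambda(y)\le Q^*(y)+2/N\le Q(y)+3/N$.

For $x\in D_+$, [1] and [2] give $Q_\lambda(x)\ge(j_x-1/2)/N\ge Q(x)-2/N$. For the other points of $D$ the lower bound is trivial, as $Q(x)<1/N$. ∎

**Proof of theorem 8:** There are $N^{O(N)}$ initial states, and each state has at most $(2NT+N)N^2$ successors. Each move increases $|B|+|W|$, which never exceeds $5N$. The search therefore visits $N^{O(N)}$ states. By lemma 6 some correct state produces an output, and lemma 7 applies to it.

To obtain rational outputs, round each of the at most $2NT$ numbers $e^{-\lambda_c}\ne1$ within $1/(2N^2T)$, staying in $[0,1]$. This changes each mass by at most $1/N$, which gives the stated inequalities.

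It remains to bound the work in one state. At each length, at most $N$ regular prefixes have weight at least $1/N$. We store them as arrays, which are copied only at the fewer than $N$ branchings. At node $i$, each row reached is compared with the $O(N)$ rows that are seen or in $B$, at cost $O(1+|K_i|)$ per comparison. Thus [2] is built in time $N^{O(1)}|G|$.

A column of [2] is determined by the set of ends that use its row, so there are at most $2^N$ distinct columns. In each round of lemma 4 it suffices to keep one available variable for each distinct column. The resulting linear program is solved exactly in time $2^{O(N)}$. ∎

## 6. Consequences for learning

### 6.1. *Learning parameters*

**Theorem 9:** *Let $G$ have $h$ hidden nodes, and put $N=\lceil21\cdot2^h/\epsilon\rceil$. A deterministic algorithm finds an instance $\hat Q$ of $G$ with $\hat L(\hat Q)\le\hat L(G)+\epsilon$ in time $N^{O(N)}|G|+O(na)$.*

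**Proof:** Put $\tau=2^h/N$ and store the examples in a trie. Let $D$ be the set of points whose observed part has empirical mass at least $\tau$. Then $|D|\le2^h/\tau=N$. Compute the list of theorem 8, and return a member that minimizes the estimate $\tilde L$ of lemma 2. Each estimate costs $N^{O(1)}|G|$.

By theorem 3, some $N$-sparse $Q$ has $\hat L(Q)\le\hat L(G)+\tau$. Let $Q'$ be the corresponding member of the list. Since $\bar Q'\le\bar Q+4\tau$,

$$S(\bar Q')\le\langle\bar Q',\bar Q\rangle+4\tau\le S(\bar Q)+8\tau.$$

Where $\hat P\ge\tau$ we have $\bar Q-\bar Q'\le3\tau$. The other observed values contribute at most $\tau$ to $\langle\hat P,\bar Q\rangle$. Hence $\langle\hat P,\bar Q-\bar Q'\rangle\le4\tau$, and $\hat L(Q')\le\hat L(G)+17\tau$. Selecting by $\tilde L$ loses at most a further $4\tau$, and $21\tau\le\epsilon$. ∎

**Corollary C1:** *For i.i.d. examples from any law $P$, with probability at least $1-\delta$,*

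$$L(\hat Q)\le L(G)+\epsilon+3\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

**Proof:** The statistical step is standard. We have $L(Q)-\hat L(Q)=2\langle\hat P-P,\bar Q\rangle$, and two laws are at distance at most $\sqrt2$. So $L(\hat Q)-L(G)\le\epsilon+2\sqrt2\,\|\hat P-P\|_2$. This norm has expectation at most $n^{-1/2}$, and changing one example changes it by at most $\sqrt2/n$. McDiarmid's inequality concludes. ∎

### 6.2. *Learning the structure*

Take $h=0$. Let $\mathrm{pen}(G)\in[0,\infty]$ be a symmetric nondecreasing function of the in-degrees, finite on the empty graph and computable in linear time.

One example is a bound on the in-degree. Others are the nonnegative combinations of $R=\sum_i r_i$ and $RH(r)=\sum_i r_i\ln(R/r_i)$, with $r_i=2^{|K_i|}$, suggested in (Gelly *et al.*, 2006). These are nondecreasing because the derivative of $RH(r)$ in $r_i$ is $\ln(R/r_i)\ge0$.

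**Theorem 10:** *In time $2^{2^{O(1/\epsilon)}}a+O(na)$ one can find a graph $G$ and an instance $Q$ of $G$ for which $\hat L(Q)+\mathrm{pen}(G)$ is within ε of its minimum over all graphs and instances.*

**Proof:** Put $N=\lceil31/\epsilon\rceil$, $M=2^N+2N$ and $D=\{x:\hat P(x)\ge1/N\}$. Define

$$\hat L_D(Q)=1+S(Q)-2\sum_{x\in D}\hat P(x)Q(x),$$

so that $\hat L\le\hat L_D\le\hat L+2/N$. Group the nodes into at most $2^N$ classes according to their values on $D$. Let $V$ contain $M$ nodes of each class, or the whole class if it is smaller.

*The candidates.* Choose a set $C\subset V$, an acyclic graph on $C$, and a subset $D'\subset D$. A node outside $C$ is made a root if it is constant on $D'$. Otherwise it receives a single parent, namely any one node of $C$ that agrees with it on $D'$. If there is no such node, the choice is discarded. This gives $2^{2^{O(N)}}$ graphs.

*One candidate is good.* Let $(G,Q_0)$ be optimal. Theorem 3 gives an $N$-sparse instance $Q$ of $G$ with $\hat L_D(Q)\le\hat L(Q_0)+3/N$. Order the nodes topologically for $G$. Extend each maximal prefix of mass at least $1/N$ to a point of positive mass. These points form a set $Y$ with $|Y|\le N$.

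Let $f(i)$ be the first node that agrees with node $i$ on $Y$. Let $C$ consist of the nodes that satisfy $f(i)=i$ or have a random row. Then $|C|\le M$. Permuting nodes within their classes changes neither $\hat L_D$ nor the penalty, so we may assume $C\subset V$.

We now define a network $Q'$. A node $i\in C$ receives the parents $f(K_i)\subset C$. For $y\in Y$, the values of these parents determine $y_{K_i}$. We can therefore give the row used by $y$ the law that $y$ meets at node $i$ in $Q$. The remaining rows are arbitrary. A node $i\notin C$ remains constant if it was a root, and copies $f(i)$ otherwise.

Nodes outside $C$ are deterministic in $Q$, and points of $Y$ have positive mass. So $Q'$ and $Q$ have the same conditional law after every proper prefix of a point of $Y$. In particular $Q'=Q$ on $Y$. For a point $y\notin Y$, consider its shortest prefix that is not a prefix of any point of $Y$. This prefix has the same mass under both laws, and that mass is below $1/N$. Hence both laws are below $1/N$ outside $Y$, and $S(Q')\le S(Q)+1/N$.

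Reconnect the nodes outside $C$ as in the candidate with $D'=D\cap Y$, making them the corresponding constants or copies. Call the result $Q''$. These nodes remain deterministic functions of the nodes of $C$, so $S$ is unchanged, as are the masses on $D'$. Therefore

$$\hat L(Q'')\le\hat L_D(Q'')\le\hat L_D(Q)+3/N\le\hat L(Q_0)+6/N.$$

No in-degree exceeds its value in $G$, since a deterministic root of $G$ is constant on $D'$. The penalty has thus not increased.

*The algorithm.* Run the algorithm of theorem 9 on every candidate, with this value of $N$ and a single trie. Keep the output that minimizes $\tilde L+\mathrm{pen}$. The total error is at most $(6+21+4)/N\le\epsilon$. ∎

## 7. Algorithmic lower bounds

### 7.1. *The dependence on the accuracy*

For a 3-CNF formula $\Phi$ with $m$ clauses, let $\mathrm{val}(\Phi)$ be the largest fraction of clauses that can be satisfied together. We use two hypotheses and one theorem.

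– The exponential time hypothesis (ETH) implies that satisfiability cannot be decided in time $2^{o(m)}$ (Impagliazzo *et al.*, 2001).

– Gap-ETH (Dinur, 2016; Manurangsi *et al.*, 2017) gives a constant $\gamma>0$ such that $\mathrm{val}=1$ cannot be distinguished from $\mathrm{val}\le1-\gamma$ in time $2^{o(m)}$.

– Satisfiability reduces in polynomial time to this gap problem, for some constant $\gamma>0$, on formulas with $m(\log m)^{O(1)}$ clauses (Dinur, 2007).

**Theorem 11:** *Consider algorithms that return an instance of loss at most $\hat L(G)+\epsilon$, on fully observed graphs of in-degree at most two, in time $g(\epsilon)(a+n)^{O(1)}$. Then:*

*1) unless P = NP, $g$ cannot be polynomial in $1/\epsilon$;*

*2) under ETH, $g$ cannot be $2^{O(\epsilon^{-\kappa})}$ for any $\kappa<1$;*

*3) under Gap-ETH, $g$ cannot be $2^{o(1/\epsilon)}$.*

**Proof:** We may assume that every clause has three distinct variables, since padding with fresh variables costs only constant factors in $m$ and $\gamma$. The graph has the following nodes:

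– a root $t$, and $l=\lceil\log_2m\rceil$ roots encoding an index $I\in\{1,\dots,2^l\}$;

– the gates of a polynomial-size circuit of fan-in two on these roots. It computes the indicator $g_0$ of "$t=1$ and $I\le m$", and for each variable $v$ the indicator $g_v$ of "$g_0=1$ and $v$ occurs in clause $I$";

– for each variable $v$, two answer nodes $A_v,A'_v$ whose only parent is $g_v$;

– $s=\lceil\log_2(200m^2)\rceil$ noise nodes whose only parent is $g_0$.

There is one example for each clause $k$ and each of the seven assignments $\sigma$ of its variables that satisfy it. In this example $t=1$, $I=k$, and the gates take their correct values. We set $A_v=A'_v=\sigma_v$ for the variables $v$ of clause $k$. All other answer nodes and all noise nodes are zero. Each example has mass $\rho=1/(7m)$.

*Upper bound for satisfiable $\Phi$.* Let $I$ be uniform, let $t=1$ with probability $2^l\rho\le2/7$, and let the gates compute correctly. The answer nodes of $v$ give its value in a fixed satisfying assignment when $g_v=1$, and zero otherwise. The noise nodes are zero when $g_0=1$, and fair coins otherwise. Then $m$ examples have mass $\rho$, and every other point has mass at most $2^{-s}$. Hence

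$$\hat L(G)\le1-m\rho^2+2^{-s}\le1-\frac1{49m}+\frac1{200m^2}.\qquad[4]$$

*Lower bound for any $\Phi$.* Let $Q$ be any instance. Let $\alpha_v$ and $\alpha'_v$ be the rows of $A_v$ and $A'_v$ for $g_v=1$, rescaled to Euclidean norm one. Consider the 64 points that agree with the examples of clause $k$ outside its six answer nodes. These sets are disjoint for distinct clauses. Answer nodes have no children, so on the set of clause $k$,

$$Q=\omega_k\prod_{v\in k}\alpha_v(A_v)\,\alpha'_v(A'_v)$$

for some $\omega_k\ge0$. This set contributes $\omega_k^2$ to $S(Q)$ and $\rho\,\omega_ko_k$ to $\langle\hat P,Q\rangle$, where

$$o_k=\sum_{\sigma\text{ satisfying }k}\ \prod_{v\in k}\alpha_v(\sigma_v)\,\alpha'_v(\sigma_v).$$

By the Cauchy-Schwarz inequality, there are laws $\pi_v$ on $\{0,1\}$ with $\pi_v\ge\alpha_v\alpha'_v$. Thus $o_k$ is at most the probability that independent draws from the $\pi_v$ satisfy clause $k$. It follows that $\sum_ko_k^2\le\sum_ko_k\le m\,\mathrm{val}(\Phi)$, and

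$$\hat L(Q)\ge1+\sum_k(\omega_k^2-2\rho\,\omega_ko_k)\ge1-\rho^2\sum_ko_k^2\ge1-\frac{\mathrm{val}(\Phi)}{49m}.\qquad[5]$$

*Conclusion.* Suppose $\mathrm{val}(\Phi)\le1-\gamma$ with $\gamma\ge1/m$. Then the bound [5] exceeds the bound [4] by more than $3\epsilon$, where $\epsilon=\gamma/(300m)$. Run the algorithm at this accuracy, and estimate the loss of its output within ε by lemma 2. This separates the two cases, with polynomial overhead.

Taking $\gamma=1/m$ gives 1). Taking $\gamma$ constant gives 3), and also gives 2) after the reduction of (Dinur, 2007). ∎

### 7.2. *The dependence on hidden variables*

**Theorem 12:** *With hidden nodes allowed, it is NP-hard to distinguish $\hat L(G)=3/4$ from $\hat L(G)\ge3/4+1/256$, even for in-degree two and four examples. Unless RP = NP, no polynomial-time algorithm always returns an instance of loss at most $\hat L(G)+1/1024$.*

**Proof:** We reduce from the 3-colouring of a graph $\Gamma$ without isolated vertices. Take two observed roots, with joint value $s=(s_1,s_2)$. For each vertex $v$, take a hidden node $U_v$ with both roots as parents. For each edge $uv$, take a pair of observed nodes with parents $U_u,U_v$.

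There are four examples $x^s$. In $x^s$, the roots and every edge pair equal $s$. Thus $\hat L(Q)=3/4+\Delta^2$, where $\Delta=\|\bar Q-\hat P\|_2$.

If $\Gamma$ is 3-colourable, take uniform roots, and let $U_v$ be $s_1$, $s_2$ or $s_1\oplus s_2$ according to the colour of $v$. Any two of these three functions determine $s$, so $\Delta=0$ is attainable.

Conversely, let $Q$ be any instance. Draw independently an outcome for each row of each non-root node. This makes every node a function of $s$. Let $q_s$ be the probability that these functions produce $x^s$ on input $s$, and let $\pi$ be the law of the roots. Then $\bar Q(x^s)=\pi(s)q_s$. By the Cauchy-Schwarz inequality,

$$\sum_sq_s\ge\Big(\sum_s\sqrt{\bar Q(x^s)}\Big)^2\ge16\min_s\bar Q(x^s)\ge4-16\Delta.$$

By the union bound, the drawn functions succeed on all four inputs with probability at least $1-16\Delta$.

When they do, $s\mapsto(U_u,U_v)$ is a bijection for every edge $uv$. The functions $U_u$ and $U_v$ are then balanced, and neither equal nor complementary. The six balanced functions of two bits form three complementary pairs, and these pairs give a proper 3-colouring.

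Hence $\Delta\ge1/16$ if $\Gamma$ is not 3-colourable. If it is, an instance within $1/1024$ of the optimum has $\Delta\le1/32$. The drawing then yields a colouring with probability at least $1/2$. ∎

## 8. Conclusion

For the quadratic loss on binary Bayesian networks, we have shown that:

1) $O(1/\epsilon)$ random rows suffice for accuracy ε on every fully observed graph (theorem 3);

2) parameters within ε of the global optimum can be found in time $2^{O(\epsilon^{-1}\log(1/\epsilon))}$ times the input size, and under Gap-ETH this exponent is optimal up to its logarithm (theorems 9 and 11);

3) the penalized choice of a structure takes linear time for fixed ε (theorem 10);

4) parameter learning remains tractable with a bounded number of hidden variables, and becomes NP-hard at constant accuracy with an unbounded number (theorems 9 and 12).

The guarantees are additive. The uniform law is always within squared distance $S(\hat P)$ of the data, so they are informative for $\epsilon<S(\hat P)$. They therefore matter most when some configurations recur often. The constants are large, and we make no claim of practical speed.

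We do not know whether the logarithm in the exponent can be removed, or whether structure learning is possible with a singly exponential dependence on $1/\epsilon$.
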